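\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Global Multiple-Source Localization Using Acoustic Energy Measurements on a Circle or a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the localization of several acoustic sources from energy measurements when no initial guess or initial bounding set is available. The sensors lie on a circle or a line in the plane, the sources lie inside the circle or on one side of the line, and the decay factor is any known real number $\alpha>1$. First, the model is lifted to a larger one whose nonlinear parameters are the roots of a real polynomial. For $2k-1$ sensors and polynomials of degree at most $k$, every local minimum of the resulting least-squares cost is an exact fit, whatever the readings are. Next, suppose that there are at most $N$ sources and that the readings are exact except at $B$ or fewer Byzantine sensors. With $4N+2B-1$ sensors, every local minimum reveals all the sources and all the false readings. No placement of fewer sensors on the circle or line identifies every configuration. Finally, for bounded noise and $4N-1$ sensors, the set of feasible positions of the lifted model is determined exactly whenever it is nonempty and compact. It is enclosed by the curves traced along $8N-2$ explicit edges of the noise box. Disjoint ellipsoids that cover these curves contain every configuration of at most $N$ sources that is consistent with the data.
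\end{abstract}

\section{Introduction}\label{sec1}

Energy sensors are inexpensive and do not need precise synchronization, which makes them attractive for surveillance and monitoring. Their weakness appears when several sources are active. Each sensor then returns a single number, the sum of the attenuated energies of all the sources, and the individual contributions have to be separated by computation.

For one source, global solvers and guaranteed bounds based on ranges are available (see, e.g., \cite{Calafiore,Larsson}). For multiple sources, the usual approach is maximum likelihood, computed by multiresolution search or by expectation maximization (EM) \cite{MengXiaoXie,ShengHu}. The search grows exponentially with the number of sources, and EM is a local method. Meng et al.\ \cite{Meng} treated unknown-but-bounded noise by shrinking one ellipsoid per source in an alternating manner. Their method takes as input the number of sources and a bounding set already known to contain each of them. They left sensor placement and Byzantine sensors as open directions. For polynomial models, enclosing ellipsoids can also be computed by hierarchies of semidefinite programs of growing size \cite{Tang}.

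Three basic questions therefore remain. Can multiple sources be found by local optimization from an arbitrary starting point? How many sensors does this take? Can guaranteed bounding sets be obtained from the data alone? We answer these questions for planar arrays whose sensors lie on a circle or a line, such as a ring around the monitored area. The number of sources and the spacing of the sensors are arbitrary, and the decay factor is any known real $\alpha>1$.

The contributions are the following. First, we construct a lifted least-squares cost, with as many parameters as equations, which has no spurious local minimum for any vector of readings (Theorem~\ref{thm1}). As a consequence, every data vector has a unique minimal exact representation. This is a Prony-type theorem for power-law kernels. Next, for otherwise exact data, we show that $4N+2B-1$ is the exact number of sensors needed for $N$ sources and $B$ Byzantine sensors, for every placement on the circle or line. Local minimization attains this number without knowing $N$ or $B$ (Theorem~\ref{thm2}). Furthermore, for bounded noise and $4N-1$ sensors, we describe the feasible positions of the lifted model exactly, provided that they form a nonempty compact set (Theorem~\ref{thm3}). Both this condition and the set are read off from one closed polygon in the noise box. The result is an outer bound for the physical model which needs neither an initial set nor a linearization.

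The closest mathematical results are recent bounds on numbers of zeros. Binyamini et al.\ \cite[Theorem 1.2]{BKLNZ} proved that a nonzero combination of $n$ functions $((x-a)^2+b^2)^{-\alpha/2}$, $\alpha\ge1$, has at most $2n-2$ real zeros. This already implies that $4N+2B-1$ sensors determine the sources, although it gives no way to find them. Duan \cite{Duan} and Oliveira \cite{Oliveira} settled a conjecture of \cite{GNS} by showing that, for $\alpha>2$, these functions and their multiples by $x$ form a Haar system. Our starting point is their planar index argument, in the dual form of \cite{Oliveira}. We extend it to a compact family of subspaces, which includes colliding poles and poles at the sensors. Compactness is what turns uniqueness into existence and into the absence of spurious minima.

For $\alpha=2$ the kernel is rational, and existence and uniqueness belong to the classical theory of Prony and Sylvester (see \cite{IK}). Treating a false reading as an extra pole is the idea of the Welch--Berlekamp decoder \cite{WB}. Lifting has been used to remove local minima in a different problem, network localization from pairwise distances \cite{CMRB}. Theorem~\ref{thm3} is a nonlinear relative of the edge theorem for polytopes of polynomials \cite{BHH}.

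Section~\ref{sec2} describes the model and Section~\ref{sec3} constructs the lifting. Section~\ref{sec4} gives the global localization method, and Section~\ref{sec5} gives the guaranteed ellipsoids. Section~\ref{sec6} treats an uncertain decay factor. Examples and conclusions follow in Sections~\ref{sec7} and~\ref{sec8}. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec2}

\subsection{Acoustic Energy Attenuation Model}

We identify the plane with $\C$ and use the model of \cite{Meng,ShengHu}:
\begin{equation}\label{model}
y_l=g_l\sum_{n=1}^{N}\frac{s_n}{|\rho_n-r_l|^{\alpha}}+\varepsilon_l,\qquad l=1,\dots,L.
\end{equation}
The distinct sensor positions $r_l$, the gains $g_l>0$ and the decay factor $\alpha>1$ are known. The distinct source positions $\rho_n$ and the energies $s_n>0$ are unknown. In practice $\alpha$ lies between $2$ and $4$.

Throughout the paper, \emph{the sensors lie on a circle and the sources lie strictly inside it, or the sensors lie on a line and the sources lie strictly on a given side of it}. The side must be specified, because a source and its mirror image, with a suitable energy, produce the same readings.

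\subsection{Global Multiple-source Localization Problem}

In the circular case, choose coordinates in which $|r_l|=1$ and $r_l\ne1$. The map $T(\rho)=i(1+\rho)/(1-\rho)$ sends the open disc onto the upper half-plane $\HH$, and
\begin{equation}\label{cayley}
|T(\rho)-T(r)|=\frac{2|\rho-r|}{|1-\rho|\,|1-r|}.
\end{equation}
Put $z_n=T(\rho_n)$, $x_l=T(r_l)\in\R$ and $\sigma_n=2^\alpha|1-\rho_n|^{-\alpha}s_n$. Number the sensors so that $x_1<\dots<x_L$, and fix any $x_0<x_1$. We call $x_0,\dots,x_L$ the \emph{nodes}, and write $M=L+1$ for their number. The data vector $v\in\R^M$ is
\begin{equation}\label{data}
v_0=0,\qquad v_l=(x_l-x_0)\,|1-r_l|^{\alpha}\,y_l/g_l,\quad l=1,\dots,L.
\end{equation}
For a line, take it as the real axis, let $T$ be the identity and $\sigma_n=s_n$, and omit the factor $|1-r_l|^\alpha$. In both cases, exact readings give $v_l=f^*(x_l)$ for $l=0,\dots,L$, where
\begin{equation}\label{fstar}
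f^*(x)=\sum_{n=1}^N\frac{\sigma_n(x-x_0)}{|x-z_n|^{\alpha}}.
\end{equation}
The problem is to recover or enclose the points $z_n$ from $v$, knowing only that they lie in $\HH$.

\section{Lifting the Measurement Function}\label{sec3}

In this section the model is enlarged in two steps. We first allow each numerator in \eqref{fstar} to be any real polynomial $\ell_n$ of degree at most one:
\begin{equation}\label{lift}
f(x)=\sum_{n=1}^N\frac{\ell_n(x)}{|x-z_n|^{\alpha}}.
\end{equation}
This adds one parameter per source. We then allow the points $z_n$ and $\bar z_n$ to collide and to split along the real axis, as the roots of a real polynomial do.

A \emph{pole set} of degree $k$ is a multiset $D$ of $k$ points of $\C\cup\{\infty\}$ which is invariant under conjugation. It is the root set of a nonzero real polynomial of degree at most $k$, with the missing roots placed at $\infty$. The polynomial is unique up to a factor. Hence the space $\cD_k$ of these pole sets is the real projective space of dimension $k$, a compact manifold without boundary.

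We write $D(z)$ for the multiplicity of $z$. The relation $D\le D'$, the sum $D+D'$, the maximum $D\vee D'$ and the minimum $D\wedge D'$ all refer to multiplicities. For $z\in\HH$, $[z]$ denotes the pair $\{z,\bar z\}$. A pole set is \emph{interior} if it has no point in $\R\cup\{\infty\}$.

Let $\phi(\zeta)=\zeta|\zeta|^{\alpha-2}$, $\phi(0)=0$, and define $\kappa(z)\in\C^M$ by
\[
\kappa_l(z)=\frac1{\phi(z-x_l)}=\frac{\bar z-x_l}{|z-x_l|^{\alpha}},\qquad l=0,\dots,L.
\]
Let $\kappa^{(j)}$ be its $j$-th derivative with respect to $\re z$. To a point of $D$ of multiplicity $m\ge1$ we attach the following vectors of $\R^M$:
\begin{itemize}
\item for a nonreal pair $[z]$, the vectors $\re\kappa^{(j)}(z)$ and $\im\kappa^{(j)}(z)$, $0\le j<m$;
\item for a real point $z$ which is not a node, the vectors $\kappa^{(j)}(z)$, $0\le j<m$;
\item for a node $x_l$, the unit vector $e_l$, and the vectors $\kappa^{(j)}(x_l)$, $0\le j<m-1$, with their $l$-th entry replaced by zero;
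\item for $\infty$, the vectors $(x_0^j,\dots,x_L^j)^T$, $0\le j<m$.
\end{itemize}
This gives a list of $\deg D$ vectors. Let $E_D\subset\R^M$ be their span.

\begin{prop}\label{prop1}
For any $\alpha>1$ and any $M$ distinct real nodes, we have:

(a) If $\deg D\le M$, the listed vectors are linearly independent.

(b) $E_D+E_{D'}=E_{D\vee D'}$. If $\deg(D\vee D')\le M$, then $E_D\cap E_{D'}=E_{D\wedge D'}$.

(c) For $k\le M$, the subspace $E_D$ depends continuously on $(\alpha,D)\in(1,\infty)\times\cD_k$.

(d) A nonzero vector is orthogonal to $E_D$ for only finitely many $D$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

\begin{remark}
The basis vectors change their form when two poles collide or a pole reaches a sensor. Part (c) says that their span passes through these events continuously.
\end{remark}

For interior $D$, define a space of functions on $\R$ by
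\[
F_D=\Big\{\sum_{z\in D\cap\HH}\frac{p_z(x)}{|x-z|^{\alpha+2D(z)-2}}:\ p_z\in\R[x],\ \deg p_z<2D(z)\Big\},
\]
where the sum is over distinct points. A \emph{lifted model of order $N$} is an element of $F_D$ with $D$ interior of degree $2N$. For distinct poles it has the form \eqref{lift}. A sequence $a_0,a_1,\dots$ \emph{alternates weakly} if the numbers $(-1)^ja_j$ are all nonnegative or all nonpositive.

\begin{lem}\label{lem1}
Let $D$ be interior of degree $p\ge2$.

(a) $E_D$ consists of the values at the nodes of the functions in $F_D$. The space $F_D$ has dimension $p$, and its nonzero elements have at most $p-1$ real zeros.

(b) If $f\in F_D$ alternates weakly at $p+1$ increasing points, then $f=0$. A nonzero $f\in F_D$ with $p-1$ zeros changes sign at each of them.

(c) If $z\in\HH$ and $\ell\ne0$ has degree at most one, then the derivatives of $\ell(x)|x-z|^{-\alpha}$ with respect to its four real parameters form a basis of $F_{2[z]}$.
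\end{lem}
\begin{proof}
The proof is given in Appendix~\ref{appB}. For simple poles and $\alpha>2$, the zero bound in (a) is the Haar theorem of \cite{Duan,Oliveira}.
\end{proof}

\section{Global Multiple-source Localization Algorithm}\label{sec4}

Let $L=2k-1$, so that $M=2k$. If the number of sensors is even, one of them is set aside. As in the variable projection method \cite{GP}, we eliminate the linear parameters and consider the cost
\begin{equation}\label{cost}
J_v(D)=\min_{u\in E_D}\|v-u\|,\qquad D\in\cD_k,
\end{equation}
with the Euclidean norm. It is continuous by Proposition~\ref{prop1}(c). One evaluation requires the roots of a polynomial and a linear least-squares solve.

\begin{theorem}\label{thm1}
Let $\alpha>1$ and $M=2k$. For every $v\in\R^{2k}$, we have:

(a) Every local minimizer $D$ of $J_v$ on $\cD_k$ satisfies $J_v(D)=0$.

(b) There is a unique pole set $D(v)$ of degree at most $k$ such that, whenever $\deg D\le k$,
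\[
v\in E_D\iff D\ge D(v).
\]

(c) The set $\cR=\{u\in\R^{2k}:\deg D(u)=k\}$ is open. The pole set $D(u)$ is continuous in $(\alpha,u)$ wherever its degree is $k$. For almost every $v^0\in\R^{2k}$, the points $v^t=(1-t)v^0+tv$, $0\le t<1$, all lie in $\cR$. Thus $D(v^t)$ is a single continuous path, and all its limit points as $t\to1$ are zeros of $J_v$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appC}.
\end{proof}

\begin{remark}\label{remlocal}
Theorem~\ref{thm1} implies that an exact local search cannot be trapped. Fix a metric on $\cD_k$ and any $\delta>0$. Let $D^{i+1}$ minimize $J_v$ on the closed ball of radius $\delta$ about $D^i$, and let $D^*$ be a limit point of the iterates. Some $D^i$ lies within $\delta/2$ of $D^*$. Then $J_v(D^*)\le J_v(D^{i+1})\le J_v(D)$ for all $D$ within $\delta/2$ of $D^*$. So $D^*$ is a local minimizer and $J_v(D^{i+1})=0$. The search therefore reaches an exact fit in finitely many steps from every start. We do not bound the number of steps.
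\end{remark}

The next theorem shows that the exact fit is the physical solution, and that it is obtained with the fewest possible sensors. A \emph{Byzantine} sensor may report an arbitrary value.

\begin{theorem}\label{thm2}
Let the sensors lie on a circle or a line as in Section~\ref{sec2}, and let $\alpha>1$, $N\ge1$, $B\ge0$. Suppose that there are at most $N$ sources, and that the readings are exact except at $B$ or fewer sensors.

(a) If $L=2k-1\ge4N+2B-1$, then $D(v)$ consists of the pairs $[z_n]$ of the sources and the nodes $x_l$ of the false readings, each taken once. Expanding $v$ in the basis of $E_D$ at any local minimizer $D$ of $J_v$ gives the number, the positions and the energies of the sources, and identifies the false readings.

(b) If $L\le4N+2B-2$, then for every placement of the sensors on the circle or line there are two configurations of $N$ sources, with no common position, which can produce the same reports.
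\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appD}.
\end{proof}

These results lead to Algorithm~\ref{alg1}. It uses neither $N$ nor $B$, and it needs no separation between the sources.

\begin{algorithm}[htb]
\caption{Global localization algorithm}\label{alg1}
\begin{algorithmic}[1]
\Require $\alpha$ and the readings of $2k-1$ sensors on a circle or a line.
\State Form $v$ by \eqref{data}.
\State From any starting point, find a local minimizer $D$ of $J_v$ on $\cD_k$.
\State Expand $v$ in the basis of $E_D$ and discard the terms with zero coefficients.
\State \textbf{Output}: the sources $T^{-1}(z)$ for the remaining poles $z\in\HH$, their energies from \eqref{fstar}, and the Byzantine sensors from the remaining real poles.
\end{algorithmic}
\end{algorithm}

When there are many sensors, one may prefer to keep only the $4N$ parameters of \eqref{lift}. A sign-counting argument familiar from nonlinear approximation \cite{Braess} then excludes spurious stationary points at which the model is nondegenerate.

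\begin{prop}\label{prop2}
Let $L\ge4N-1$, let the readings be exact and come from at most $N$ sources, and let $\omega_0,\dots,\omega_L>0$. Suppose that a function \eqref{lift}, with distinct $z_n\in\HH$ and nonzero $\ell_n$, is a stationary point of $\sum_{l=0}^L\omega_l(f(x_l)-v_l)^2$. Then $f=f^*$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{appE}.
\end{proof}

In particular, an alternating method which optimizes one term of \eqref{lift} at a time cannot stall at a wrong model of this kind.

\section{Bounding Ellipsoids without an Initial Set}\label{sec5}

We now assume that each $\varepsilon_l$ lies in a known closed bounded interval of positive length, and that there are at most $N$ sources. By \eqref{data}, the exact data vector lies in a known box
\[
\cB=\{u\in\R^M:\ u_0=0,\ |u_l-v^c_l|\le\delta_l,\ l=1,\dots,L\},\qquad v_0^c=0,\quad\delta_l>0.
\]
The set of feasible positions of the lifted model is
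\[
Z=\{z\in\HH:\ z\in D\text{ for some interior }D\text{ of degree }2N\text{ with }E_D\cap\cB\ne\emptyset\}.
\]
By \eqref{fstar}, $T^{-1}(Z)$ contains every source of every configuration of at most $N$ sources that is consistent with the data.

Take $L=4N-1$, so that Theorem~\ref{thm1} applies with $k=2N$. Start at the vertex $u_l=v_l^c+(-1)^l\delta_l$ of $\cB$. Move the coordinates $1,2,\dots,L$, one after another, to the opposite ends of their intervals. Then move them back, again in the order $1,2,\dots,L$. This traces a closed polygon $\Gamma$ with $2L=8N-2$ edges. We parametrize it by $\gamma(t)$, $t\in\R/2L\mathbb{Z}$, linearly on each edge and with one unit of time per edge. Then
\begin{equation}\label{odd}
\gamma(t+L)-v^c=-(\gamma(t)-v^c).
\end{equation}
The only hypothesis we need is that no pole reaches the array along this polygon:
\begin{equation}\tag{A}\label{A}
D(\gamma(t))\text{ is interior for every }t.
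\end{equation}

\begin{theorem}\label{thm3}
Let $L=4N-1$ sensors lie on a circle or a line as in Section~\ref{sec2}, and let $\alpha>1$.

(a) Condition \eqref{A} holds if and only if $Z$ is a nonempty compact subset of $\HH$. In that case $D(u)$ is interior of degree $2N$ for every $u\in\cB$.

(b) Assume \eqref{A}. Let $z_1(t),\dots,z_N(t)$ be the points of $D(\gamma(t))$ in $\HH$, with multiplicity, and let $C$ be the set they trace. For $z\in\HH\setminus C$, let $\nu(z)$ be the winding number about $0$ of the loop $t\mapsto\prod_n(z_n(t)-z)$. Then
\begin{equation}\label{exact}
Z=C\cup\{z\in\HH\setminus C:\ \nu(z)\ne0\}.
\end{equation}

(c) Assume \eqref{A}. Pairwise disjoint closed ellipsoids $\cE_1,\dots,\cE_q$ in the plane cover $T^{-1}(Z)$ if and only if they cover $T^{-1}(C)$. Suppose that they do, and let $N_j$ be the number of indices $n$ with $T^{-1}(z_n(0))\in\cE_j$. Then every consistent configuration of at most $N$ sources has exactly $N$ sources, and exactly $N_j$ of them lie in $\cE_j$.

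(d) Fix the array, $\alpha$ and $N$ true sources. There are $\epsilon_0,c_0>0$ with the following property. If the noise box has diameter $\epsilon\le\epsilon_0$, then \eqref{A} holds and every point of $T^{-1}(Z)$ is within $c_0\epsilon$ of a true source.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appF}.
\end{proof}

\begin{remark}
Theorem~\ref{thm3} replaces a set inversion in $4N-1$ variables by a continuation in one variable. Parts (a)--(c) need no bound on the noise other than \eqref{A}, which is checked during the continuation. Sources that the lifted model cannot separate share one ellipsoid, and their number is still certified. The set $Z$ is exact for the lifted model. For $N\ge2$ it is in general only an outer bound for the physical model.
\end{remark}

\begin{algorithm}[htb]
\caption{Ellipsoidal localization algorithm without an initial bounding set}\label{alg2}
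\begin{algorithmic}[1]
\Require $\alpha$, the readings of $4N-1$ sensors on a circle or a line, and the noise box.
\State Compute $D(\gamma(0))$ by minimizing $J_{\gamma(0)}$.
\State Follow $D(\gamma(t))$ for $0\le t\le2L$. If \eqref{A} fails, report that $Z$ is empty or not compact, and stop.
\State For each connected component $C_j$ of $T^{-1}(C)\subset\R^2$, solve the convex problem
\[
\min_{P_j,\hat\rho_j}\ \operatorname{trace}(P_j)\quad\text{subject to}\quad
\begin{bmatrix}P_j&\rho-\hat\rho_j\\(\rho-\hat\rho_j)^T&1\end{bmatrix}\succeq0,\quad\rho\in C_j.
\]
\State While two ellipsoids intersect, merge their sets $C_j$ and solve again.
\State \textbf{Output}: the centers $\hat\rho_j$, the shape matrices $P_j$ and the numbers $N_j$.
\end{algorithmic}
\end{algorithm}

In finite precision, the guarantee of Algorithm~\ref{alg2} requires a validated enclosure of the curves; samples alone do not suffice. The output can serve as the initial position bounds required in \cite{Meng}.

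A larger array can be reduced to its minimal subarrays without loss. For $\cJ\subset\{1,\dots,L\}$, let $Z(\cJ)$ be the feasible set defined by the node $x_0$ and the sensors in $\cJ$.

\begin{prop}\label{prop3}
Let $L\ge4N-1$, and suppose that some subarray of $4N-1$ sensors satisfies \eqref{A}. Then
\[
Z(\{1,\dots,L\})=\bigcap_{|\cJ|=4N-1}Z(\cJ).
\]
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{appG}.
\end{proof}

\section{Unknown but Bounded Decay Factor}\label{sec6}

Suppose it is only known that $\alpha\in[\alpha_1,\alpha_2]\subset(1,\infty)$. The box and the curves now depend on $\alpha$, and we denote them by $\cB_\alpha$ and $C_\alpha$. The uncertainty adds one continuation parameter, whatever the number of sources.

\begin{prop}\label{prop4}
Let $L=4N-1$, and suppose that \eqref{A} holds for every $\alpha\in[\alpha_1,\alpha_2]$. If pairwise disjoint closed ellipsoids cover all the sets $T^{-1}(C_\alpha)$, then the conclusions of Theorem~\ref{thm3}(c) hold for all these $\alpha$, with the same numbers $N_j$.
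\end{prop}
\begin{proof}
Apply Theorem~\ref{thm3}(c) for each $\alpha$. The starting vertex of $\cB_\alpha$ is continuous in $\alpha$, and so is its pole set, by Theorem~\ref{thm1}(c). The corresponding positions stay in a union of disjoint compact sets, so the numbers $N_j$ do not change.
\end{proof}

\section{Examples}\label{sec7}

\emph{Inverse-square decay.} Let $\alpha=2$, and let $D$ be the root set of a polynomial $Q$ of degree $k$ which vanishes at no node. Then $E_D$ consists of the vectors $(P(x_l)/Q(x_l))_l$ with $\deg P<k$. The exact fit is found from the linear equations $P(x_l)=v_lQ(x_l)$. Theorem~\ref{thm1} shows that existence and uniqueness persist for every real $\alpha>1$, although this linearization does not.

\emph{One source.} Let $N=1$ and $L=3$, and suppose that the noise bounds force the three exact readings to be positive. The condition $f(x_0)=0$ makes every feasible lifted model physical. On each edge of $\Gamma$ two readings are fixed, so the source keeps a fixed ratio of distances to two sensors. Under \eqref{A}, the true feasible set is thus enclosed by six arcs of Apollonius circles. Theorem~\ref{thm3} extends this elementary picture to the lifted model of any order.

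\section{Conclusion}\label{sec8}

For sensors on a circle or a line and a known decay factor $\alpha>1$, multiple-source energy localization has a formulation without spurious local minima. For exact data it uses the smallest number of sensors possible on such an array, also in the presence of Byzantine sensors. For bounded noise, one closed continuation yields guaranteed ellipsoids whenever the lifted feasible set is nonempty and compact. The proofs rely on the circular or linear geometry, and they give no bound on the running time. Such a bound, the joint treatment of noise and attacks, and other sensor geometries remain open.

\appendix

\section{Proof of Proposition \ref{prop1}}\label{appA}

The function $\phi$ is continuous and multiplicative, and $\phi(\zeta)$ has the same argument as $\zeta$. For $c\in\R^M\setminus\{0\}$, put
\[
w_c(z)=\sum_{l:\,c_l\ne0}\frac{c_l}{\phi(z-x_l)},\qquad
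W_c(z)=\sum_lc_l\prod_{j\ne l}\phi(z-x_j).
\]
Then $W_c$ is continuous on $\C$, and $W_c=w_c\prod_j\phi(z-x_j)$ away from the nodes. Where $w_c$ is defined, let $\operatorname{ord}(z)$ be the order of vanishing at $t=0$ of $w_c(z+t)$, $t\in\R$. Define $m_c$ as follows:
\begin{itemize}
\item if $z\in\C$ is not a node, $m_c(z)=\operatorname{ord}(z)$;
\item $m_c(x_l)=0$ if $c_l\ne0$, and $m_c(x_l)=1+\operatorname{ord}(x_l)$ if $c_l=0$;
\item $m_c(\infty)$ is the least $j\ge0$ with $\sum_lc_lx_l^j\ne0$.
\end{itemize}
We have $m_c(\bar z)=m_c(z)$. By the definition of $E_D$,
\begin{equation}\label{dual}
c\perp E_D\iff m_c\ge D.
\end{equation}
We show that $m_c$ is a pole set of degree $M-1$ which is continuous in $(\alpha,c)$.

(I) \emph{At every point $z_*$ where $w_c$ is defined, $m=\operatorname{ord}(z_*)$ is finite, $w_c$ has no zero in a punctured neighborhood of $z_*$, and its winding number around $z_*$ is $m$.} This step follows \cite[Section 2]{Oliveira}; see also \cite[Section 4]{Duan}.

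Write $z=\xi+i\eta$ and $U=\sum_{c_l\ne0}c_lh(|z-x_l|)$, where $h'(r)=r^{1-\alpha}$. Direct differentiation gives
\begin{equation}\label{pde}
w_c=U_\xi-iU_\eta,\qquad \eta\,\Delta U+(\alpha-2)U_\eta=0.
\end{equation}
The function $U$ is even in $\eta$, real analytic and nonconstant on a connected domain. Let $H$ be its first nonconstant homogeneous Taylor term at $z_*$, in the variable $\zeta=z-z_*$, and let $m+1$ be its degree.

If $z_*\notin\R$, the terms of lowest order in \eqref{pde} give $\Delta H=0$. Hence $H_\xi-iH_\eta=a\zeta^m$ with $a\ne0$.

If $z_*\in\R$, translate it to $0$. Then $H=\sum_jb_j\xi^{m+1-2j}\eta^{2j}$ itself solves the differential equation, which means that
\[
2j(2j+\alpha-3)\,b_j=-(m+3-2j)(m+2-2j)\,b_{j-1},\qquad j\ge1.
\]
Since $\alpha>1$, it follows that $H=b_0H_\alpha$ with $b_0\ne0$. Here $H_\alpha$ is continuous in $\alpha$, $H_\alpha(\xi,0)=\xi^{m+1}$, and $H_2=\re\zeta^{m+1}$. The gradient of $H_\alpha$ is nonzero on $\R\setminus\{0\}$. Off the real axis, write $H_\alpha=r^{m+1}\Theta(\theta)$. Then $\Theta$ solves a regular linear differential equation of second order on $(0,\pi)$. A zero of the gradient would give $\Theta=\Theta'=0$ at one point, and so $H_\alpha=0$. Thus the gradient has no zero outside the origin. By deforming $\alpha$ to $2$, we see that $H_\xi-iH_\eta$ has winding number $m$.

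In both cases $w_c(z_*+\zeta)=(H_\xi-iH_\eta)(\zeta)+O(|\zeta|^{m+1})$. The leading term is homogeneous of degree $m$ and nonzero for $\zeta\ne0$. This proves (I).

(II) \emph{The total multiplicity is $M-1$.} If $c_l\ne0$, then $W_c(x_l)\ne0$. Together with (I), this shows that the zeros of $W_c$ are isolated and that its winding number around each $z\in\C$ is $m_c(z)$. A real translation does not change $m_c(\infty)$, so assume that no node is $0$. Then
\[
w_c(1/\zeta)=\phi(\zeta)\tilde w(\zeta),\qquad
\tilde w(\zeta)=\sum_l\frac{c_l}{\phi(1-x_l\zeta)}=\sum_l\frac{c_l/\phi(-x_l)}{\phi(\zeta-1/x_l)}.
\]
Step (I) applies to $\tilde w$ at $0$. For small real $t$ we have $\tilde w(t)=\sum_lc_l(1-x_lt)^{1-\alpha}$. All Taylor coefficients of $(1-t)^{1-\alpha}$ are positive, so the order of $\tilde w$ at $0$ is $m_c(\infty)$. Hence $W_c$ has no zero for large $|z|$, and its winding number on a large circle is $M-1-m_c(\infty)$. This number equals $\sum_{z\in\C}m_c(z)$, so $m_c\in\cD_{M-1}$.

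(III) \emph{Continuity.} Take arbitrarily small disjoint discs about the zeros of $W_c$, and an arbitrarily large disc containing them. A sufficiently small change of $(\alpha,c)$ preserves the winding numbers on their boundaries, and so it preserves the total multiplicity in each disc. Multiplicities are nonnegative, so the remaining $m_c(\infty)$ points lie outside the large disc. Thus $m_c$ is continuous.

(IV) \emph{Conclusion.} Part (d) follows from \eqref{dual}. If $\deg D=M$, then by \eqref{dual} and (II) no nonzero vector is orthogonal to $E_D$, so its $M$ vectors are independent. The list of any smaller pole set is part of such a list. This gives (a). The lists of $D\vee D'$ and $D\wedge D'$ are the union and the intersection of the lists of $D$ and $D'$. This gives (b).

For (c), let $(\alpha_j,D_j)\to(\alpha,D)$. Let $K$ be any subsequential limit of the $(M-k)$-dimensional spaces $E_{D_j}^\perp$. A nonzero $c\in K$ is a limit of vectors $c_j$ with $m_{c_j}\ge D_j$. By (III), $m_c\ge D$. So $K\subset E_D^\perp$, and the dimensions are equal. Since the Grassmannian is compact, $E_{D_j}\to E_D$. \qed

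\section{Proof of Lemma \ref{lem1}}\label{appB}

(a) Put $Q(x)=|x-z|^2$. The $j$-th derivative of $(\bar z-x)Q^{-\alpha/2}$ with respect to $\re z$ is $Q^{-\alpha/2-j}$ times a polynomial in $x$ of degree at most $j+1$. For $j<D(z)$, its real and imaginary parts therefore belong to $F_D$. By Proposition~\ref{prop1}(a), these $p$ functions are independent on any $p$ distinct real points. Since $\dim F_D\le p$, they form a basis, and (a) follows.

(b) By (a), the determinant of this basis at $p$ increasing points never vanishes, so it has a constant sign. For $t_0<\dots<t_p$, expansion of a singular determinant gives $\sum_j(-1)^j\Delta_jf(t_j)=0$ for all $f\in F_D$, with every $\Delta_j>0$. Weak alternation then forces $f(t_j)=0$ for all $j$, so $f=0$. Now suppose that a nonzero $f$ has $p-1$ zeros and keeps its sign across one of them. Adding a nearby point on each side of that zero gives weak alternation at $p+1$ points, which is impossible.

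(c) The two lower coefficients of $Q$ are smooth coordinates on $\HH$. The variation of $\ell Q^{-\alpha/2}$ is
\[
\big(Q\,\delta\ell-\tfrac\alpha2\,\ell\,\delta Q\big)Q^{-\alpha/2-1}\in F_{2[z]},
\]
where $\delta\ell$ and $\delta Q$ have degree at most one. Since $Q$ is irreducible over $\R$ and $\ell\ne0$, the variation vanishes only if $\delta Q=\delta\ell=0$. Finally, $\dim F_{2[z]}=4$. \qed

\section{Proof of Theorem \ref{thm1}}\label{appC}

By Proposition~\ref{prop1}(a),(c), the set $X=\{(D,u):D\in\cD_k,\ u\in E_D\}$ is a vector bundle of rank $k$ over $\cD_k$. It is therefore a topological manifold of dimension $2k$ without boundary. Let $\Sigma$ be the union of the spaces $E_D$ with $\deg D<k$. It equals the union over the compact set $\cD_{k-1}$, so it is closed.

Suppose that $u\in E_D\cap E_{D'}$ with $D\ne D'$ in $\cD_k$. Since $\deg(D\vee D')\le2k=M$, Proposition~\ref{prop1}(b) gives $u\in E_{D\wedge D'}\subset\Sigma$. Thus the continuous map $\pi(D,u)=u$ is injective on the open set $X^\circ=\{(D,u)\in X:u\notin\Sigma\}$. By invariance of domain, a continuous injection from a $2k$-manifold into $\R^{2k}$ is an open map \cite[Theorem 2B.3]{Hatcher}. So $\pi$ is open on $X^\circ$.

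(a) Let $D$ be a local minimizer, let $u$ be the orthogonal projection of $v$ onto $E_D$, and put $c=v-u$.

Suppose first that $u\notin\Sigma$. Take a neighborhood of $D$ on which $D$ minimizes $J_v$. Since $\pi$ is open at $(D,u)$, for small $t>0$ this neighborhood contains a $D'$ with $u+tc\in E_{D'}$. Then $\|c\|\le J_v(D')\le(1-t)\|c\|$, so $c=0$.

Suppose next that $u\in E_{D_1}$ with $\deg D_1<k$. Then $u\in E_{D_0}$ for $D_0=D\wedge D_1$, and $D=D_0+G$ with $\deg G\ge1$. For every $G'$ near $G$ we have $u\in E_{D_0+G'}$ and $J_v(D_0+G')\ge\|v-u\|$. So $u$ is also the projection of $v$ onto $E_{D_0+G'}$, and $c\perp E_{D_0+G'}$. There are infinitely many such $G'$. By Proposition~\ref{prop1}(d), $c=0$.

(b) The continuous function $J_v$ has a minimizer on the compact space $\cD_k$. By (a), $v\in E_D$ for some $D\in\cD_k$. Let $D(v)$ be a pole set of least degree with $v\in E_{D(v)}$. If $v\in E_D$ and $\deg D\le k$, then $v\in E_{D\wedge D(v)}$, and minimality gives $D\ge D(v)$. The converse and the uniqueness are immediate.

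(c) The set $\cR=\R^{2k}\setminus\Sigma$ is open. By Proposition~\ref{prop1}(c) and compactness of $\cD_{k-1}$, the condition $\deg D(u)=k$ is also open jointly in $(\alpha,u)$. Let $(\alpha_j,u_j)\to(\alpha,u)$ with $\deg D(u)=k$. Every limit point $D$ of $D(u_j)$ satisfies $u\in E_D$, and so equals $D(u)$. This proves continuity.

Now divide $\cD_{k-1}$ into finitely many classes. In each class, fix the multiplicities at the nodes and at $\infty$, and the pattern of multiplicities of the other real points and of the nonreal pairs. Within a class, the $k-1$ basis vectors depend smoothly on at most $k-1$ real parameters. Hence $\Sigma$ is a finite union of smooth images of manifolds of dimension at most $2k-2$. If $v^t\in\Sigma$ for some $t\in[0,1)$, then $v^0$ lies in $\{v+\tau(u-v):u\in\Sigma,\ \tau\in\R\}$. This is a finite union of smooth images of manifolds of dimension at most $2k-1$, so it has measure zero. Finally, $J_v(D(v^t))\le\|v-v^t\|\to0$ as $t\to1$. \qed

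\section{Proof of Theorem \ref{thm2}}\label{appD}

(a) Let $D^*$ consist of the pairs $[z_n]$ and the nodes of the false readings. Its degree is at most $2N+B\le k$. By Proposition~\ref{prop1}(a), $E_{D^*}$ is the direct sum of the planes $E_{[z_n]}$ and the lines $\R e_l$ of the false readings. By \eqref{fstar}, $v$ lies in this sum and has a nonzero component in each summand. So $v$ lies in no $E_D$ with $D\le D^*$ and $D\ne D^*$, and therefore $D(v)=D^*$. A local minimizer $D$ satisfies $D\ge D^*$ by Theorem~\ref{thm1}. Its basis contains that of $E_{D^*}$, so the expansion of $v$ returns exactly these components, and hence the numbers $\sigma_n$.

(b) By \eqref{cayley} it suffices to treat the unit circle. We may add sensors until $L=4N+2B-2$. Put $p=2N-1$, and let $e^{i\theta_1},\dots,e^{i\theta_{2p}}$ be the first $4N-2$ sensors. We construct two configurations that agree at these sensors.

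For $a=(a_1,\dots,a_p)\in\C^p$ with $a_1\ne0$, $b\in\R$ and small real $\tau,\epsilon$, define
\begin{gather*}
\zeta(\tau)=\sum_{j=1}^pa_j\tau^j,\qquad
\Psi(\tau,\theta)=(1+b\tau^p)\big(1-\re(\zeta(\tau)e^{-i\theta})\big)^{-\alpha/2},\\
P_\epsilon(\theta)=\frac1{p!\,\epsilon^p}\sum_{j=0}^p(-1)^{p-j}\binom pj\Psi(j\epsilon,\theta).
\end{gather*}
This divided difference extends analytically to $\epsilon=0$, where it equals the coefficient of $\tau^p$ in $\Psi$. Let $\beta_q>0$ be the Taylor coefficients of $(1-t)^{-\alpha/2}$. Then
\[
P_0(\theta)=b+\sum_{q=1}^p\beta_q\sum_{\substack{j_1+\dots+j_q=p\\ j_1,\dots,j_q\ge1}}\ \prod_{r=1}^q\re(a_{j_r}e^{-i\theta}).
\]
The coefficient of $e^{-ip\theta}$ is a positive multiple of $a_1^p$. For $2\le j\le p$, only terms with $q\ge p+1-j$ contribute to $e^{-i(p+1-j)\theta}$. Their indices are at most $j$, and the index $j$ occurs only when $q=p+1-j$ and all other indices are $1$. So this coefficient is a positive multiple of $a_1^{p-j}a_j$, plus a smooth function of $a_1,\dots,a_{j-1}$. The constant term is $b$ plus a smooth function of $a$.

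By this triangular structure, $(a,b)\mapsto P_0$ is a local diffeomorphism onto the set of real trigonometric polynomials of exact degree $p$. Choose $(a,b)$ so that
\[
P_0(\theta)=\prod_{l=1}^{2p}\sin\frac{\theta-\theta_l}2.
\]
Evaluation at the $2p$ angles maps the trigonometric polynomials of degree at most $p$ onto $\R^{2p}$. By the implicit function theorem, for each small $\epsilon>0$ there are nearby parameters $(a,b)$ with $P_\epsilon(\theta_l)=0$ for $l=1,\dots,2p$.

For small $\epsilon$, the $2N$ points $\zeta(j\epsilon)$ are distinct and lie in the unit disc. Write $\zeta(j\epsilon)=2\rho_j/(1+|\rho_j|^2)$ with $|\rho_j|<1$. Then
\[
1-\re(\zeta(j\epsilon)e^{-i\theta})=\frac{|e^{i\theta}-\rho_j|^2}{1+|\rho_j|^2}.
\]
So $\Psi(j\epsilon,\cdot)$ is the field of a source of positive energy at $\rho_j$. The terms of $P_\epsilon$ with even $j$ and those with odd $j$ give two configurations of $N$ sources, with no common position, which agree at the first $4N-2$ sensors.

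Let $B$ of the remaining sensors report the values of the first configuration, and let the other $B$ report those of the second. Each configuration explains these reports with at most $B$ false readings. \qed

\section{Proof of Proposition \ref{prop2}}\label{appE}

Let $D=\sum_n[z_n]$ and $e=f-f^*$. By Lemma~\ref{lem1}(c), stationarity means that
\begin{equation}\label{stat}
\sum_{l=0}^L\omega_le(x_l)h(x_l)=0\qquad\text{for all }h\in F_{2D}.
\end{equation}
Suppose that $e\ne0$. It lies in a space $F_G$ with $\deg G\le4N$, so it has at most $4N-1$ zeros. In particular it is nonzero at some node. Take the points of $(x_0,x_L)$ where $e$ changes sign, and add points to the right of $x_L$ until there are $4N-1$. Since $\dim F_{2D}=4N$, some nonzero $h\in F_{2D}$ vanishes at all of them. By Lemma~\ref{lem1}(a),(b), $h$ changes sign at each of them and has no other zero. Thus $eh$ has one sign on $[x_0,x_L]$ and vanishes there only where $e$ does. This contradicts \eqref{stat}. \qed

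\section{Proof of Theorem \ref{thm3}}\label{appF}

Let $u\in\cB$, and let $\gamma(t)$ lie on an edge along which the coordinate $j$ moves. After the entry $j$ is deleted, the remaining $4N-1$ entries of $\gamma(t)-u$ alternate weakly, by the construction of $\Gamma$. By Lemma~\ref{lem1}(b), for every interior $G$ of degree at most $4N-2$,
\begin{equation}\label{key}
u\in\cB,\quad\gamma(t)-u\in E_G\quad\Longrightarrow\quad u=\gamma(t).
\end{equation}
Let $\cB'$ be the set of $u\in\cB$ for which $D(u)$ is interior.

(I) \emph{If $Z$ is nonempty and lies in a compact subset of $\HH$, then $\cB'=\cB\subset\cR$.} The set $\cB'$ is nonempty because $Z$ is. If some $u\in\cB'$ had $\deg D(u)<2N$, any pair $[z]$ could be added to $D(u)$, and $Z$ would equal $\HH$. So $\cB'\subset\cR$, and $\cB'$ is open in $\cB$ by Theorem~\ref{thm1}(c). Let $u_j\in\cB'$ converge to $u$. A subsequence of $D(u_j)$ converges to an interior $D$, and $u\in E_D$. Hence $u\in\cB'$, and $\cB'$ is closed. The box is connected, so $\cB'=\cB$.

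In steps (II)--(IV) we assume \eqref{A}.

(II) \emph{Every $u\in\cB'$ has $\deg D(u)=2N$.} Otherwise $\deg D(u)\le2N-2$. Choose $t$ with $\gamma(t)\ne u$. Then $G=D(\gamma(t))\vee D(u)$ contradicts \eqref{key}. In particular $D(\gamma(t))$ has degree $2N$ and is continuous in $t$. So $C$ is a nonempty compact subset of $Z$, and $\nu$ is well defined.

(III) \emph{If $z\in Z\setminus C$, then $\nu(z)\ne0$.} By (II), $z\in D(u)$ for some $u\in\cB'$, and $u\notin\Gamma$. Write $D(u)=D'+[z]$ and put $G_t=D(\gamma(t))+D'$. This pole set is interior of degree $4N-2$.

For any interior $G$ of this degree, Proposition~\ref{prop1}(a) gives $\R^{4N}=E_G\oplus\operatorname{span}(e_0,e_1)$. Let $\Pi_G$ be the projection onto the plane $\operatorname{span}(e_0,e_1)$ along $E_G$. It is continuous in $G$. Since $\gamma(t)\in E_{G_t}$, we have two expressions for one planar loop:
\begin{equation}\label{loop}
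\lambda(t)=\Pi_{G_t}(u-\gamma(t))=\Pi_{G_t}u.
\end{equation}
We compute its winding number about the origin from each of them.

By \eqref{key}, $\Pi_G(u'-\gamma(t))\ne0$ for every such $G$ and every $u'\in\cB\setminus\Gamma$. Move the points of $G_t$ in $\HH$ along straight segments to the point $i$, and their conjugates accordingly. Then move $u$ along a segment to $v^c$. After leaving $u$, this segment lies in the relative interior of $\cB$, so it avoids $\Gamma$. The first expression in \eqref{loop} is thereby deformed, through nonvanishing loops, to $\Pi_G(v^c-\gamma(t))$ with $G$ fixed. By \eqref{odd}, this loop is replaced by its negative after half a period. Hence the winding number of $\lambda$ is odd.

Now let $\mathcal I$ be the space of interior pole sets of degree $2N$ which do not contain $z$. We claim that $\Pi_{S+D'}u\ne0$ for all $S\in\mathcal I$. Indeed, $(S+D')\vee D(u)$ has degree at most $4N$, and $(S+D')\wedge D(u)=D'$. So $u\in E_{S+D'}$ would imply $u\in E_{D'}$, contrary to the minimality of $D(u)$.

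The map $\zeta\mapsto(\zeta-z)/\sqrt{\im\zeta}$ preserves the argument of $\zeta-z$. Its modulus increases strictly from $0$ to $\infty$ along each ray from $z$ in $\HH$. So it is a homeomorphism of $\HH\setminus\{z\}$ onto $\C\setminus\{0\}$. The elementary symmetric functions of the $N$ image points identify $\mathcal I$ with $\C^{N-1}\times(\C\setminus\{0\})$. Along the loop $D(\gamma(t))$, the last coordinate has winding number $\nu(z)$.

If $\nu(z)=0$, this loop is contractible in $\mathcal I$. By the claim, the second expression in \eqref{loop} is then contractible through nonvanishing loops. So $\lambda$ has winding number zero, which is a contradiction.

(IV) \emph{Parts (a)--(c).} The function $\nu$ vanishes outside the convex hull of $C$, because the loop $D(\gamma(t))$ can be contracted within that hull. By (III), $Z$ lies in this compact subset of $\HH$. Step (I) now shows that $D(u)$ is interior of degree $2N$ and continuous on all of $\cB$. So $Z$ is compact. Conversely, if $Z$ is nonempty and compact, then (I) gives \eqref{A}. This proves (a).

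If $z\in\HH\setminus Z$, the product of $\zeta-z$ over the points $\zeta$ of $D(u)$ in $\HH$ is continuous and nonzero on the convex set $\cB$. Hence $\nu(z)=0$. Together with (II) and (III), this proves (b).

The function $\nu$ is locally constant. By \eqref{exact}, the boundary of the compact set $T^{-1}(Z)$ therefore lies in $T^{-1}(C)$. Suppose that the ellipsoids cover $T^{-1}(C)$. The complement of their union is connected and unbounded, and it misses that boundary. So it misses $T^{-1}(Z)$. The converse holds because $C\subset Z$. By continuity, the number of points of $T^{-1}(D(u)\cap\HH)$ in each $\cE_j$, counted with multiplicity, is constant on $\cB$. For a consistent configuration with exact data $u\in\cB$, these points are its sources, by Theorem~\ref{thm2}(a). This proves (c).

(V) \emph{Part (d).} Let $v^*$ be the exact data vector and $D^*=\sum_n[z_n]$. Then $v^*\in\cR\cap\cB$. By Lemma~\ref{lem1}(c), the map from the $4N$ parameters of \eqref{lift} to the values at the nodes has, at the true parameters, a derivative with range $E_{2D^*}=\R^{4N}$. So it has a smooth local inverse near $v^*$. By Theorem~\ref{thm1}(b),(c), the poles given by this inverse at $u$ are exactly $D(u)$. They are therefore interior and Lipschitz in $u$ near $v^*$. Since the diameter of $\cB$ is $O(\epsilon)$, part (d) follows. \qed

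\section{Proof of Proposition \ref{prop3}}\label{appG}

We use an alternation argument of the kind found in the theory of varisolvent families \cite{Braess}. One inclusion is clear. For the other, let $z$ belong to every $Z(\cJ)$ with $|\cJ|=4N-1$, and let $\cJ_0$ satisfy \eqref{A}.

Let $\cM$ be the set of pairs $(D,f)$, where $D\ge[z]$ is interior of degree $2N$ and $f\in F_D$. The other $N-1$ pairs of poles and the values of $f$ at $2N$ fixed nodes make $\cM$ a manifold of dimension $4N-2$. The value of $f$ at any real point is continuous on $\cM$, by Proposition~\ref{prop1}(c) applied with that point as an additional node. Any two functions from $\cM$ share the pole $z$, so their difference lies in a space $F_G$ with $\deg G=4N-2$.

Let $\cM_0\subset\cM$ be defined by $f(x_0)=0$ and the bounds at the sensors of $\cJ_0$. This set is nonempty, and it is compact by Theorem~\ref{thm3}(a). Near each of its points, $f$ determines $D$, because the data on $\cJ_0\cup\{0\}$ lie in the open set $\cR$. By Lemma~\ref{lem1}(a), evaluation at any $4N-2$ distinct real points is therefore injective near such a point. By invariance of domain, it is open there.

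Widen the intervals of the sensors outside $\cJ_0$ by $\tau$ on both sides. Let $\tau\ge0$ be the least value for which some $f$ from $\cM_0$ satisfies all the bounds. We must show that $\tau=0$, so suppose that $\tau>0$. Call a sensor \emph{active}, with sign $+$ or $-$, if $f$ attains its current upper or lower bound. By minimality, some $l^*\notin\cJ_0$ is active. Divide the ordered active sensors into $q$ maximal runs of equal sign.

Suppose that $q\ge4N-2$. Choose $4N-2$ active sensors with alternating signs, including $l^*$, and extend them to a set $\cJ$ of $4N-1$ sensors. Since $z\in Z(\cJ)$, some $g$ from $\cM$ vanishes at $x_0$ and satisfies the original bounds on $\cJ$. Then $f-g$ alternates weakly at $x_0$ and the chosen sensors, which are $4N-1$ points. By Lemma~\ref{lem1}(b), $f=g$. This is impossible, since $f$ violates the original bound at $l^*$.

Suppose that $q\le4N-3$. Choose $4N-3$ points: the node $x_0$, one point strictly between each two consecutive runs, and the rest to the right of $x_L$. By openness, there is a $g$ from $\cM$, arbitrarily close to $f$, which equals $f$ at these points and lies strictly inside the bounds at the first active sensor. By Lemma~\ref{lem1}(a),(b), $g-f$ changes sign at each chosen point and has no other zero. Thus $g$ lies strictly inside the bounds at every active sensor. By closeness it does so at the other sensors too. Hence $g$ comes from $\cM_0$ and allows a smaller $\tau$, which is a contradiction. \qed

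\end{document}
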